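# Three for Two: How Deep Must You Dig for a Sparse Winning Ticket?

Claude

*Autonomous unpublished manuscript*

## Abstract

A random ReLU network can contain a strong lottery ticket that is about as sparse as a given target. The bound of Fischer and Burkholz guarantees this at error $\epsilon$ for a width of order $\epsilon^{-k}$, where $k$ is the target's in-degree. We determine how far this exponent can be lowered if the ticket may have any architecture, a constant factor more parameters, and additional layers. We consider dense targets of fixed depth $L\ge2$ whose layers all have a large width $d$, uniformly initialized networks of fixed depth $D\ge L$, and the limit $\epsilon\to0$. The optimal exponent is $\Theta(d)$ for $D<3L/2$, $\Theta(\sqrt d)$ for $3L/2\le D<2L$, and $\Theta(1)$ for $D\ge2L$. The upper bounds hold for all targets with parameters in $(-1,1)$. The lower bounds hold for almost every such target with sufficiently diverse activation patterns, a condition that random targets typically meet. In the middle regime, we also determine the trade-off between width exponent and ticket size up to a factor $O(\log^2 d)$.

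## 1 Introduction

The lottery ticket hypothesis (Frankle & Carbin, 2019) is a claim about sparsity. Its strong form (Ramanujan et al., 2020) asks for a subnetwork of a random *mother network* that performs well without training. The first existence proofs spend two layers of the mother network on each layer of the target (Malach et al., 2020; Pensia et al., 2020; Orseau et al., 2020).

Fischer & Burkholz (2022) pointed out that this could be wasteful, because a target that uses the full depth might be much sparser. They therefore matched a target neuron by neuron inside a mother network of the same depth. The resulting ticket has the target's size, but the hidden layers need width about $\epsilon^{-k}$ for in-degree $k$, and the output layer remains a bottleneck. This cost led them to plant tickets instead. They also asked whether the suboptimal sparsity in existence proofs is caused by the proofs or by pruning itself.

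Their exponent $k$ might be an artifact of copying the target. A ticket is free to duplicate neurons, cancel errors along parallel paths, or compute the same function in an unrelated way. One might expect these options, together with a few spare layers, to remove the dependence on $k$.

We show that a few layers do not suffice. Consider a dense target of depth $L$ and large width $d$, and allow tickets with a sufficiently large constant times $d^2$ parameters. For almost every target that is *rich* (Section 2.1), the required width as $\epsilon\to0$ is the following.

| Depth $D$ of the mother network | Required width |
|---|---|
| $L\le D<3L/2$ | $\epsilon^{-\Theta(d)}$ |
| $3L/2\le D<2L$ | $\epsilon^{-\Theta(\sqrt d)}$ |
| $D\ge 2L$ | $\epsilon^{-\Theta(1)}$ |

Thus, the exponent of Fischer and Burkholz has the optimal order until the mother network is one and a half times as deep as the target. It then drops to its square root, and keeps this order until the depth has doubled.

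**Contributions** 1) We construct tickets that spend three layers on two target layers and reach the exponent $O(\sqrt d)$. 2) For almost every rich target, we prove matching lower bounds in all three regimes, with no assumption on the ticket's architecture. 3) For the same targets and in the same limit, we show that below depth $2L$ and at any fixed width exponent, planted tickets are smaller than unplanted ones by a factor $\Omega(d/\log^2d)$.

### 1.1 Related work

The closest results are Theorem 2 of Fischer & Burkholz (2022) and two of its successors. Burkholz (2022) reaches depth $L+1$ and logarithmic width by solving subset sum problems over copies of neurons. The size of her tickets grows as $\epsilon\to0$. Natale et al. (2024) relate ticket size to overparameterization at depth $2L$. Their lower bound, like that of Pensia et al. (2020), counts subnetworks and does not distinguish between depths. More recently, Kumar & Natale (2026) have unified quantized and continuous existence results, and Ferré et al. (2026) have separated neuron pruning from weight pruning.

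Our construction for $D\ge2L$ is that of Malach et al. (2020). The one for $D<3L/2$ is essentially that of Fischer and Burkholz. The intermediate one borrows the idea of copying neurons from Burkholz (2022). To our knowledge, the threshold $3L/2$ and the two lower bounds below depth $2L$ are new.

Depth hierarchies for ReLU networks (Safran, 2026; Grillo & Montúfar, 2026) rule out representations that are shallower than the target. In our setting, small exact representations exist at every depth considered, but a random network is unlikely to contain them.

Our proofs build on several known ideas. Path monomials and spans of activation patterns were studied by Stock & Gribonval (2023). Counting linearly independent products is the method of Shoup & Smolensky (1997); see also Raz (2010) and Kumar & Volk (2019). The exchange argument in Lemma 4 is in the spirit of valuated matroid intersection (Murota, 1996).

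### 1.2 Notation

A *target* $f$ has depth $L\ge2$, architecture $[d,\dots,d]$ and parameters in $(-1,1)$. Its hidden layers compute $x^{(l)}=\phi(W^{(l)}x^{(l-1)}+b^{(l)})$ with $\phi(x)=\max(x,0)$, and its last layer is affine. We collect its weights in $W\in\mathbb R^N$, where $N=Ld^2$. "Almost every target" means every choice of biases and Lebesgue-almost every $W$.

The mother network $f_0$ has the same form, with depth $D\ge L$ and architecture $[d,n,\dots,n,d]$. Its weights and biases are independent and uniform on $[-1,1]$. This is equivalent to the initialization of Fischer and Burkholz after their rescaling of the output.

An *$\epsilon$-ticket* is a subnetwork $f_\epsilon\subset f_0$, obtained by setting parameters to zero, with $\sup_{x\in[-1,1]^d}\|f(x)-f_\epsilon(x)\|_2\le\epsilon$. Its *size* is the number of retained weights and biases.

Let $p_\epsilon(\sigma,\alpha)$ be the probability that a mother network of width $n=\lceil\epsilon^{-\alpha}\rceil$ contains an $\epsilon$-ticket of size at most $\sigma d^2$. The *width exponent* is
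$$\alpha^*(f,D,\sigma)=\inf\{\alpha>0:\ p_\epsilon(\sigma,\alpha)\to1\text{ as }\epsilon\to0\}.$$
The limit in $\epsilon$ is always taken with all other quantities fixed.

## 2 Existence of sparse lottery tickets

### 2.1 The width exponent

A lower bound must exclude targets that do not use their depth, such as those whose neurons are always active. Call $x\in(-1,1)^d$ *regular* if no hidden preactivation vanishes at $x$. Let $s^{(l)}(x)\in\{0,1\}^d$ indicate the active neurons of Layer $l$. For $\gamma\in(0,1]$, the target is *$\gamma$-rich* if
$$\dim\operatorname{span}\{s^{(1)}(x)\otimes\dots\otimes s^{(L-1)}(x):\ x\text{ regular}\}\ \ge\ \gamma d^{L-1}.$$

**Lemma 1 (Random targets are rich).** *For every $L\ge2$ and $\delta>0$ there is $\gamma>0$ such that, for all large $d$, independent $\mathcal N(0,2/d)$ weights and zero biases give a $\gamma$-rich target with probability at least $1-\delta$.*

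**Theorem 2 (Three regimes).** *Fix $D\ge L\ge2$, $\gamma\in(0,1]$, and a constant $\sigma$ that is large enough in terms of $D$. For all large $d$ and almost every $\gamma$-rich target,*
$$\alpha^*(f,D,\sigma)=\begin{cases}\Theta(d)&\text{if }D<3L/2,\\ \Theta(\sqrt d)&\text{if }3L/2\le D<2L,\\ \Theta(1)&\text{if }D\ge2L.\end{cases}$$
*The implied constants depend only on $L,D,\gamma,\sigma$.*

The upper bounds follow from Theorem 3 below with $r=\lceil\sqrt d\rceil$. The lower bounds follow from Theorem 6, since $p_\epsilon$ is nondecreasing in $\alpha$. The remaining proofs are in Appendix A.

### 2.2 Construction of tickets

**Theorem 3 (Existence).** *Let $D\ge L\ge2$. There is $C=C(D)$ such that, for every $d$ and every target, $p_\epsilon(\sigma,\alpha)\to1$ in each of the following cases:*

- *(a) $\sigma\ge C$ and $\alpha>2d+2$;*
- *(b) $D\ge3L/2$, $\sigma\ge C(1+d/r^2)$ and $\alpha>2r+1$, for some integer $1\le r\le d$;*
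- *(c) $D\ge2L$, $\sigma\ge C$ and $\alpha>3$.*

Choosing one neuron out of $\epsilon^{-\alpha}$ candidates tunes about $\alpha$ of its parameters. These may be incoming or outgoing. We therefore want a representation in which each parameter is tuned by one of its endpoints, and no neuron has much to tune.

Case (b) achieves this for two target layers at a time. We split each neuron of the first layer into $d/r$ copies, each with $r$ outgoing weights. One additional layer supplies the copies with partial sums over $r$ inputs. Connecting $d/r$ partial sums to $d/r$ copies costs $O(d^2/r^2)$ edges per target neuron. For $r=\sqrt d$, this is of the order of the neuron's original degree.

### 2.3 Upper bound on existence probability

For the converse, we cannot assume that the parameters of a ticket correspond to those of the target. They may be constrained jointly and to very different precisions. The next lemma shows that they can nevertheless be divided into free parameters, tuned parameters and a few exceptions, so that each neuron is responsible for few tuned ones.

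We regard a bias as an edge from a constant source. Let $E$ be the edge set of a network. For a set $U$ of hidden neurons, let $E[U]$ consist of the edges whose hidden endpoints all lie in $U$. Given vectors $(j_e)_{e\in E}$ and $A\subseteq E$, let $\operatorname{vol}(A)$ be the $|A|$-dimensional volume of the parallelepiped spanned by $(j_e)_{e\in A}$, with $\operatorname{vol}(\emptyset)=1$.

**Lemma 4 (Distribution of tuned parameters).** *Consider a network with at most $S$ edges and at most $S$ hidden neurons. Let $\alpha,\eta>0$, and let $\epsilon\in(0,1)$ satisfy $(S+1)^S\le\epsilon^{-\eta}$. Assume that $\|j_e\|\le1$ for all $e$, and that*
$$\operatorname{vol}(E[U])\ge\epsilon^{\alpha|U|+\eta}\quad\text{for all }U.$$
*For integers $g\ge4\alpha/\eta$ and $h\ge1$, there is a partition $E=F\cup T\cup X$ such that:*

1. *each $j_e$ with $e\in F$ has distance at least $\epsilon^\eta$ from the span of the other vectors of $F$;*
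2. *each edge in $T$ is assigned to one of its hidden endpoints, its owner, and no neuron owns more than $B=2gh$ edges;*
3. *$|X|\le2^{-h}S+8h$.*

*There is also a partition with Property 1, $T=\emptyset$ and $|X|\le\alpha S/\eta+1$.*

When the target moves, the free parameters can stay fixed. The Jacobian of the target contains products of $L$ weights, which the ticket must then reproduce with its other parameters. On a short path, $L$ tuned edges cannot all be far apart, and there are few pairs of nearby tuned edges. The next lemma shows that few pairs are not enough.

A *path monomial* of the target is a product $\prod_{l=1}^LW^{(l)}_{i_li_{l-1}}$. A *form* is a homogeneous polynomial in $W$.

**Lemma 5 (Paths need many generators).** *For $L\ge2$ and $\gamma\in(0,1]$ there is $c_1>0$ such that the following holds for all large $d$. Let $P_1,\dots,P_M$ be linearly independent linear combinations of path monomials, with $M\ge\gamma d^{L+1}$. Let $\tilde P_1,\dots,\tilde P_M$ be forms of degree $L$ that are sufficiently close to them coefficientwise. Then no ideal generated by at most $\gamma d^2/2$ linear forms and at most $c_1d^3$ forms of degree at least two contains all $\tilde P_i$.*

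**Theorem 6 (Non-existence).** *For $L\ge2$ and $\gamma\in(0,1]$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $D\ge L$, $1\le\sigma\le cd$ and $\alpha>0$, and put $\beta=(1+\alpha)\log(2\sigma)$. Assume that one of the following holds:*

- *(a) $D<3L/2$ and $\sigma\beta\le cd$;*
- *(b) $D<2L$ and $\sigma\beta^2\le cd$;*
- *(c) $\sigma\alpha\le c$.*

*Then $p_\epsilon(\sigma,\alpha)\to0$ for almost every $\gamma$-rich target.*

The two thresholds correspond to two meanings of "nearby". Below depth $3L/2$, one of the $L$ tuned edges on a path must touch the owner of another, and there are $O(SB)$ such pairs. Below depth $2L$, two owners must be equal or adjacent, and there are $O(SB^2)$ such pairs. By Lemma 5, the relevant number must be $\Omega(d^3)$.

## 3 Consequences for planting

By overwriting parameters, a target can be planted with size $O(Dd^2)$ in any mother network of depth $D\ge L$ and width at least $d$. We compare this with the smallest size $S^*$ for which an unplanted ticket exists with probability tending to one at width $\lceil\epsilon^{-\alpha}\rceil$. We put $S^*=\infty$ if there is no such size.

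**Corollary 7 (Size of unplanted tickets).** *Fix $D\ge L\ge2$ and $\gamma\in(0,1]$. There are $c',C'>0$ such that, for all large $d$, all $3<\alpha\le c'\sqrt d$ and almost every $\gamma$-rich target,*
$$\begin{aligned}S^*&\ge \frac{c'd^3}{\alpha\log d}&&\text{if }D<3L/2,\\ \frac{c'd^3}{\alpha^2\log^2d}\le S^*&\le\frac{C'd^3}{\alpha^2}&&\text{if }3L/2\le D<2L,\\ S^*&\le C'd^2&&\text{if }D\ge2L.\end{aligned}$$

*Proof.* For the lower bounds, apply Theorem 6(a) with $\sigma=\max\{1,c'd/(\alpha\log d)\}$ and Theorem 6(b) with $\sigma=\max\{1,c'd/(\alpha\log d)^2\}$. For the upper bounds, apply Theorem 3. In case (b), take the largest $r$ with $2r+1<\alpha$, which satisfies $r\ge\alpha/5$. ∎

For fixed $\alpha$ and $D<2L$, planting therefore saves a factor $\Omega(d/\log^2d)$, almost the square root of the target's size. Theorem 6 also gives a guarantee for benchmarks. Under its assumptions, with probability tending to one, every $\epsilon$-ticket of size at most $\sigma d^2$ in the planted network uses an overwritten parameter. Otherwise it would have been a ticket before planting.

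## 4 Discussion & Conclusion

For almost every rich dense target, we have determined the order of the width exponent that tickets of comparable size require, at every fixed depth $D\ge L$. In this setting, the question of Fischer and Burkholz has a definite answer. If the target uses more than half of the available depth and the width exponent is bounded, the loss of sparsity is a limitation of pruning itself, and no search algorithm can avoid it.

Our results concern high precision. We let $\epsilon\to0$ for a fixed target and do not quantify how small $\epsilon$ must be. Some restriction of this kind is necessary, since the tickets of Burkholz (2022) have depth $L+1$ and a size that grows only polylogarithmically in $1/\epsilon$. The lower bounds also do not cover specially structured targets, such as the hand-designed benchmarks of Fischer and Burkholz.

Several questions remain open. At what precision do the three regimes become visible? Can the factor $\log^2d$ in Corollary 7 be removed? And how fast does the ticket size grow below depth $3L/2$ when the width exponent is small compared with $d$?

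## A Theory

### A.1 Random targets are rich: Proof of Lemma 1

Constants in this proof depend only on $L$ and on the order of the moment considered. Draw $m=d^{L-1}$ independent inputs uniformly from the sphere of radius $1/2$. With probability $1-e^{-\Omega(d)}$, all weights lie in $(-1,1)$, no hidden layer vanishes on any of these inputs, and all of them are regular. We write $Y\approx Y'$ if $(\mathbb E|Y-Y'|^p)^{1/p}=O(d^{-1/2})$ for every fixed $p$.

Fix two of the inputs. Let $\varrho_l$ be the cosine of the angle between their activations in Layer $l$, set to zero if one of these vanishes. Then $\varrho_0\approx0$. Given nonzero activations in Layer $l-1$, the normalized preactivations of Layer $l$ are $d$ independent pairs $(Z,Z')$ of standard Gaussians with correlation $\varrho=\varrho_{l-1}$. They satisfy (Cho & Saul, 2009)
$$2\,\mathbb E\,\phi(Z)\phi(Z')=\Lambda(\varrho):=\frac{\sqrt{1-\varrho^2}+\varrho(\pi-\arccos\varrho)}{\pi},\qquad \mathbb P(Z,Z'>0)=\frac{\pi-\arccos\varrho}{2\pi}.$$
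Moment bounds for independent sums, applied to the inner product and both squared norms, give $\varrho_l\approx\Lambda(\varrho_{l-1})$. The map $\Lambda$ is 1-Lipschitz and preserves $[0,1)$. By induction, $\varrho_l\approx\bar\varrho_l$ for constants $\bar\varrho_l\in[0,1)$.

Let $G_l$ be the $m\times m$ Gram matrix of the vectors $s^{(l)}(x)/\sqrt d$. Since $\bar\varrho_{l-1}\in[0,1)$, we have $|\arccos\varrho-\arccos\bar\varrho_{l-1}|=O(|\varrho-\bar\varrho_{l-1}|)$ on $[-1,1]$. Hence each off-diagonal entry of $G_l$ is $\approx\kappa_l$ for a constant $\kappa_l\in[0,1/2)$. By Hoeffding's inequality, all diagonal entries exceed $(\kappa_l+1/2)/2$ with probability $1-o(1)$.

Let $H$ be the entrywise product of the matrices $G_l-\kappa_l\mathbf 1\mathbf 1^\top$ over $1\le l<L$. Then $\operatorname{tr}H=\Omega(m)$ with probability $1-o(1)$, and Hölder's inequality gives
$$\mathbb E\|H\|_F^2\le m+O(m^2d^{-(L-1)})=O(m).$$
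By Markov's inequality, $\operatorname{rank}H\ge(\operatorname{tr}H)^2/\|H\|_F^2=\Omega(\delta m)$ with probability at least $1-\delta/2-o(1)$.

Now expand the product that defines $H$. One term is the entrywise product of all $G_l$, a multiple of the Gram matrix of the tensors $s^{(1)}\otimes\dots\otimes s^{(L-1)}$. Each other term omits a factor $G_l$ and has rank at most $d^{L-2}$. The tensors therefore span a space of dimension $\Omega(\delta d^{L-1})-O(d^{L-2})$. ∎

### A.2 Existence: Proof of Theorem 3

**Matching.** Let $f'$ be a network of depth $D$ that computes $f$ exactly, with parameters in $[-1,1]$ and no output biases. Order its hidden neurons, not necessarily by layer. Charge each nonzero parameter to the last of its hidden endpoints in this order. Suppose that no neuron is charged more than $k$ times. We claim that for $\alpha>k$, with probability tending to one, $f_0$ contains an $\epsilon$-ticket of the size of $f'$.

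The output is Lipschitz in the parameters. It thus suffices to match each parameter within $a\epsilon$, where $a>0$ depends only on $f'$. For each hidden neuron of $f'$, reserve a separate group of $\Omega(n)$ candidates in the same layer of $f_0$. Process the neurons in order.

For a candidate, we inspect only the parameters charged to it. These are its bias and edges to inputs, outputs or neurons already chosen. They have not been inspected before and are different for different candidates. The candidates therefore fit independently, each with probability at least $(a\epsilon/2)^k$. The total failure probability is $O(\exp(-\Omega(n\epsilon^k)))$, which tends to zero.

**Padding.** If $f'$ has depth less than $D$, replace each non-isolated neuron of its first hidden layer by a chain with unit weights. Place the chain consecutively at that neuron's position in the order. This preserves the function, raises $k$ by at most one, and multiplies the size by at most $D$.

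**Case (a).** Use the target itself, ordered by layers. Realize each output bias as $b_i\phi(1)$ with its own constant neuron. Then $k\le2d+1$ and the size is $O(Ld^2)$.

**Case (c).** Replace each affine map $z=Ax+b$ of the target by the two layers
$$z_i=\sum_jA_{ij}\big(\phi(x_j)-\phi(-x_j)\big)+b_i\phi(1),$$
with a separate auxiliary neuron for every occurrence of $\phi$. Order the original hidden neurons first. They are charged nothing, and each auxiliary neuron is charged at most twice. The size is $O(Ld^2)$.

**Case (b).** We implement two consecutive maps $z=Ax+b$ and $z'=A'\phi(z)+b'$ with three layers. Partition $\{1,\dots,d\}$ into $m=\lceil d/r\rceil$ blocks $I_1,\dots,I_m$ of size at most $r$. For each $i$, proceed as follows.

1. Create $m$ copies of the neuron $\phi(z_i)$, each with bias $b_i$. Copy $s$ sends weight $A'_{qi}$ to each $z'_q$ with $q\in I_s$.
2. Divide the copies into $\lceil m/r\rceil$ teams of at most $r$ members.
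3. Give each team its own $2m$ partial sum neurons $\phi(\pm\sum_{j\in I_s}A_{ij}x_j)$, for $s\le m$. Connect each of them to every member of the team, with the corresponding weight $\pm1$.

Each copy has preactivation $z_i$. Constant neurons in the layer of the copies supply $b'$, so the three layers compute $z'$ exactly. Their size is at most
$$d\big(2d\lceil m/r\rceil+2m^2+m+d\big)+2d=O(d^2+d^3/r^2).$$

Pair up the target layers. If one is left over, treat it as in case (c). The total depth is $\lceil3L/2\rceil\le D$. Order the neurons between these modules first, then the copies, and then all others. The neurons between modules have no biases and are adjacent neither to each other nor to inputs or outputs, so they are charged nothing. A copy is charged at most $r+1$ times, a partial sum at most $2r$ times, and any other neuron at most twice. Thus $k\le2r$.

In each case, padding and matching complete the proof. ∎

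### A.3 Distribution of tuned parameters: Proof of Lemma 4

Put $\zeta=\eta/B$. Consider all partitions $E=F\cup T\cup X$, together with all assignments of the edges of $T$ to hidden endpoints. Let $\ell_v$ be the number of edges that $v$ owns. Choose a configuration that maximizes
$$\operatorname{vol}(F)\cdot\epsilon^{\mathrm{cost}},\qquad \mathrm{cost}=\eta|X|+\zeta\sum_v(1+2+\dots+\ell_v).$$
The choice $X=E$ has positive value, so $\operatorname{vol}(F)>0$.

Moving an edge from $F$ to $X$ cannot increase the value, which gives Property 1. If $\ell_v>B$, moving an edge of $v$ to $X$ would lower the cost. This gives Property 2.

For $e\notin F$, define its *level* $\lambda_e$ as $\ell_v$ if $v$ owns $e$, and as $B$ if $e\in X$. Removing $e$ from its place saves the cost $\zeta\lambda_e$. Put
$$U_k=\{v:\ell_v\ge k\},\qquad E_k=\{e\notin F:\lambda_e\ge k\}.$$
Then $k|U_k|\le|E_k|$. Fix $k\ge gh$ and $e\in E_{k+g}$. We consider three changes of the configuration.

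*Reassign $e$.* Giving $e$ to a hidden endpoint $v$ that does not own it cannot lower the cost. Hence $\ell_v+1\ge\lambda_e$, and so $e\in E[U_k]$.

*Move $e$ to $F$.* By optimality, the distance of $j_e$ from the span of $F$ is at most $\epsilon^{\zeta\lambda_e}\le\epsilon^{\zeta g}$.

*Exchange $e$ with an edge of $F$.* Write the orthogonal projection of $j_e$ onto the span of $F$ as $\sum_{e'\in F}a_{e'}j_{e'}$. An edge $e'\in F\setminus E[U_k]$ has a hidden endpoint $v$ with $\ell_v<k$. Moving $e$ to $F$ and giving $e'$ to $v$ lowers the cost by at least $\zeta g$. It multiplies $\operatorname{vol}(F)$ by at least $|a_{e'}|$. Hence $|a_{e'}|\le\epsilon^{\zeta g}$.

It follows that every $e\in E_{k+g}$ lies in $E[U_k]$, and that $j_e$ is within $(S+1)\epsilon^{\zeta g}$ of the span of $F\cap E[U_k]$. Gram–Schmidt orthogonalization, starting with $F\cap E[U_k]$, gives
$$\epsilon^{\alpha|U_k|+\eta}\le\operatorname{vol}(E[U_k])\le\big((S+1)\epsilon^{\zeta g}\big)^{|E_{k+g}|}\le\epsilon^{\zeta g|E_{k+g}|-\eta}.$$
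Since $\zeta g=\eta/(2h)$ and $|U_k|\le|E_k|/(gh)$, we obtain
$$|E_{k+g}|\le\frac{2\alpha}{\eta g}|E_k|+4h\le\frac12|E_k|+4h.$$
Iterating $h$ times from $k=gh$ yields $|X|\le|E_B|\le2^{-h}S+8h$.

For the last claim, maximize only over configurations with $T=\emptyset$. Property 1 follows as before. Each $j_e$ with $e\in X$ is within $\epsilon^\eta$ of the span of $F$. Therefore $\epsilon^{\alpha S+\eta}\le\operatorname{vol}(E)\le\epsilon^{\eta|X|}$. ∎

### A.4 Paths need many generators: Proof of Lemma 5

Suppose that a sequence of tuples $(\tilde P_i)$ converges to $(P_i)$, and that each tuple lies in an ideal with at most $\gamma d^2/2$ linear generators and at most $R$ generators of higher degree. We show that $R=\Omega(d^3)$, with a constant that depends only on $L$ and $\gamma$.

**Removing the linear generators.** Take a basis of their span and a maximal minor of largest absolute value. By Cramer's rule, we can solve the corresponding linear equations for a set $Y$ of at most $\gamma d^2/2$ variables, with coefficients bounded by one. Pass to a subsequence on which $Y$ is constant. Substituting for $Y$ sends the linear generators to zero. It sends each other generator to zero or to a form of the same degree.

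Let $V$ consist of the elements of $\operatorname{span}(P_i)$ that do not involve $Y$. Each variable occurs in $d^{L-1}$ path monomials, so $\dim V\ge\gamma d^{L+1}/2$. The substitutions fix $V$ and have bounded coefficients. Hence any basis of $V$ is a limit of tuples of degree-$L$ forms, each tuple lying in an ideal generated by at most $R$ forms of degree at least two.

**Many independent products.** Fix a monomial order and a basis of $V$ with distinct leading monomials. These correspond to at least $\gamma d^{L+1}/2$ paths. Put $t=\lfloor\gamma d/(4L+4)\rfloor$.

A path shares a neuron with at most $(L+1)d^L$ paths. Choosing greedily among our paths, we thus find at least $(\gamma d^{L+1}/4)^t/t!$ sets of $t$ pairwise vertex-disjoint paths. Such a set is determined by the product of its monomials. The corresponding products of $t$ basis elements therefore have distinct leading monomials and are linearly independent. Linear independence is an open condition, so it also holds for the products of sufficiently close approximants.

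**Few independent products.** A product of $t$ approximants is a linear combination of terms that consist of $t$ generators and a monomial of degree at most $k=(L-2)t$. There are at most $(R+t)^t/t!$ multisets of $t$ generators. The number of monomials is at most $\binom{N+k}{k}\le(Cd)^k$, where $C=C(L,\gamma)$. Comparing the two counts and taking $t$-th roots gives
$$\gamma d^{L+1}/4\le(R+t)(Cd)^{L-2}.$$
Since $t\le d$, we conclude that $R=\Omega(d^3)$. ∎

### A.5 Non-existence: Proof of Theorem 6

We use two facts from real algebraic geometry. A semialgebraic set or map has *bounded complexity* if the ambient dimension and the number and degrees of its defining polynomials are bounded. Their coefficients are unrestricted.

**Fact A** (Yomdin–Gromov lemma; Gromov, 1987; Pila & Wilkie, 2006; Burguet, 2008). *Fix $k$. A semialgebraic set $G\subseteq[-1,1]^K$ of bounded complexity is the union of the images of boundedly many semialgebraic $C^k$ maps $\chi:(0,1)^K\to G$ of bounded complexity, whose partial derivatives of orders $1,\dots,k$ are bounded by one.*

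The usual statement has domain $(0,1)^{\dim G}$, to which we add unused variables. After subdividing the cube, we may also assume that every coordinate of $\chi$ has a gradient of norm at most one.

**Fact B.** *Let $\psi:(0,1)^K\to\mathbb R^q$ be $C^1$ and let $Z\subseteq(0,1)^K$, both semialgebraic of bounded complexity. Let $J(u)$ be the volume spanned by the gradients of the $q$ coordinates of $\psi$ at $u$. Then $\operatorname{Leb}(\psi(Z))=O(\sup_ZJ)$.*

Indeed, semialgebraic choice provides a set $Z'\subseteq Z$ of bounded complexity that $\psi$ maps bijectively onto $\psi(Z)$. It has dimension at most $q$, and so has bounded $q$-dimensional measure by the Cauchy–Crofton formula (see Yomdin & Comte, 2004). The Jacobian of $\psi$ along any $q$-plane is at most $J$. Fact B follows from the area formula.

Put $S=\lfloor\sigma d^2\rfloor$ and $\eta=1/(16L)$. In Steps 1–4, the constants in $O(\cdot)$ may depend on all fixed quantities, but not on $\epsilon$.

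**Step 1: Polynomial constraints.** Fix the biases of the target, and weights $W^0$ for which it is $\gamma$-rich. Choose at least $\gamma d^{L-1}$ regular inputs $x_a$ with linearly independent pattern tensors. Choose $\tau>0$ and an open box $\Omega\subset(-1,1)^N$ around $W^0$ so small that, for all $W\in\Omega$, the points $x_a$ and $x_a+\tau\mathbf e_j$ lie in the cube and have the activation pattern that $x_a$ has at $W^0$. On $\Omega$,
$$\frac{f_{i_L}(x_a+\tau\mathbf e_{i_0})-f_{i_L}(x_a)}{\tau}=\sum_{i_1,\dots,i_{L-1}}\ \prod_{l=1}^{L-1}s^{(l)}_{i_l}(x_a)\ \prod_{l=1}^LW^{(l)}_{i_li_{l-1}}.$$
As $(a,i_0,i_L)$ varies, the right-hand sides are $M\ge\gamma d^{L+1}$ linearly independent polynomials $P_1,\dots,P_M$.

In a ticket, we may repeatedly delete hidden neurons without outgoing edges. A ticket of size at most $S$ then has at most $S$ hidden neurons. Its *type* consists of its layered graph, with labelled inputs and outputs, and its activation patterns at the finitely many points above. The number of types is bounded independently of $n$ and $\epsilon$.

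Fix a type with edge set $E$ and parameters $\theta\in[-1,1]^E$. The same difference quotients of the ticket are fixed polynomials $Q_i(\theta)$. Each is a linear combination of products of parameters along directed paths from an input or a constant source to an output. Every $\epsilon$-ticket of this type for a target $W\in\Omega$ gives a point of
$$G_\epsilon=\{(W,\theta)\in[-1,1]^{N+|E|}:\ |P_i(W)-Q_i(\theta)|\le2\epsilon/\tau\ \text{ for all }i\}.$$

Cover $G_\epsilon$ by charts $\chi=(\chi_W,(\chi_e)_{e\in E})$, using Fact A with $k=2L$. For a set $U$ of hidden neurons, let $J_U(u)$ be the volume spanned by the gradients at $u$ of all coordinates of $\chi_W$ and all $\chi_e$ with $e\in E[U]$. Call $u$ *thick* if
$$J_U(u)\ge\epsilon^{\alpha|U|+\eta}\quad\text{for every }U.$$
Steps 3–5 show that no chart has a thick point once $\epsilon$ is small. We first deduce the theorem from this.

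**Step 2: Without thick points, tickets are unlikely.** Let $W$ be uniform on $\Omega$ and independent of $f_0$, and let $n=O(\epsilon^{-\alpha})$. The domain of each chart is covered by the sets $Z_U=\{u:J_U(u)<\epsilon^{\alpha|U|+\eta}\}$. By Fact B, the projection of $\chi(Z_U)$ to the coordinates $(W,\theta_{E[U]})$ has measure $O(\epsilon^{\alpha|U|+\eta})$.

These coordinates depend only on where the neurons of $U$ are placed in $f_0$. There are at most $n^{|U|}$ placements, and for each of them the coordinates have a bounded joint density. A union bound over placements, sets $U$, charts and types shows that a ticket of size at most $S$ exists with probability $O(\epsilon^\eta)$.

Let $q_j(W)$ be this probability conditional on $W$, at error $2^{-j}$ and width $\lceil2^{(j+1)\alpha}\rceil$. Then $\sum_j\int_\Omega q_j<\infty$, so $q_j(W)\to0$ almost everywhere on $\Omega$. By monotonicity in error and width, $p_\epsilon(\sigma,\alpha)\le q_j(W)$ for $2^{-j-1}<\epsilon\le2^{-j}$. Countably many boxes $\Omega$ cover all $\gamma$-rich weights, which gives the theorem.

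**Step 3: At a thick point, the target can move while $F$ stays fixed.** Suppose that thick points $u$ exist for arbitrarily small $\epsilon$. Let $j_e$ be the projection of $\nabla\chi_e(u)$ onto the kernel of the differential of $\chi_W$. Let $J_W\le1$ be the volume spanned by the gradients of $\chi_W$. Then
$$J_U(u)=J_W\cdot\operatorname{vol}(E[U]).$$
Hence the vectors $j_e$ satisfy the assumption of Lemma 4, and $U=\emptyset$ gives $J_W\ge\epsilon^\eta$.

In cases (a) and (b), apply that lemma with $g=\lceil4\alpha/\eta\rceil$ and $h=\lceil\log_2(4\sigma/\gamma)\rceil$. This gives $B\le C_1\beta$, where $C_1=C_1(L,\gamma)$. In case (c), use the partition with $T=\emptyset$. In all cases, $|X|\le\gamma d^2/2$, provided that $c\le\gamma\eta/4$ and that $d_0$ is large in terms of $L$ and $\gamma$.

Put $\Psi=(\chi_W,(\chi_e)_{e\in F})$. Its differential at $u$ has a right inverse $\Gamma$ of norm $O(\epsilon^{-2\eta})$. To see this, first solve for the $W$-coordinates. Since $J_W\ge\epsilon^\eta$, this costs a factor $O(\epsilon^{-\eta})$. Then correct the $F$-coordinates with the dual basis of $(j_e)_{e\in F}$ in their span. These dual vectors leave the $W$-coordinates unchanged, and they have norm at most $\epsilon^{-\eta}$ by Property 1.

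Let $\rho=\epsilon^{4\eta}$, and define near zero
$$\Phi(z)=\big(\Psi(u+\rho\Gamma z)-\Psi(u)\big)/\rho.$$
At zero, the differential of $\Phi$ is the identity. Its derivatives of order $2\le k\le L$ are $O(\rho^{k-1}\epsilon^{-2\eta k})=O(1)$. The local inverse of $\Phi$ therefore has bounded derivatives at zero up to order $L$.

For $y\in\mathbb R^N$ near zero, put $\omega(y)=u+\rho\Gamma\Phi^{-1}(y/\rho,0)$ and $\theta_e(y)=\chi_e(\omega(y))$. Then
$$\chi_W(\omega(y))=\chi_W(u)+y,\qquad\theta_e(y)=\theta_e(0)\quad\text{for }e\in F.$$
The derivatives of $\omega$ of order $1\le k\le L$ at zero are $O(\rho^{-k})$.

**Step 4: Comparing Taylor terms.** The function $\Delta_i=P_i(\chi_W)-Q_i((\chi_e)_e)$ is $O(\epsilon)$ on the unit cube and has bounded derivatives up to order $2L$. Consider a cube of side $\epsilon^{1/(2L)}$ inside the domain, with a corner at $u$. On it, the Taylor polynomial of $\Delta_i$ of degree $2L-1$ at $u$ is $O(\epsilon)$. Rescale this cube to unit size and use the equivalence of norms on polynomials of bounded degree. This shows that the derivatives of $\Delta_i$ of order $k\le L$ at $u$ are $O(\epsilon^{1-k/(2L)})=O(\epsilon^{1/2})$.

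By the chain rule, the derivatives of $\Delta_i\circ\omega$ of order $L$ at zero are
$$O(\epsilon^{1/2}\rho^{-L})=O(\epsilon^{1/4}).$$
The Taylor term of degree $L$ of $P_i(\chi_W(u)+y)$ is $P_i(y)$, because $P_i$ is a form of degree $L$. Let $\tilde P_i(y)$ be the Taylor term of degree $L$ of $Q_i(\theta(y))$. We have shown that $\tilde P_i\to P_i$ coefficientwise as $\epsilon\to0$.

**Step 5: Counting generators.** Let $\theta_e^{[k]}$ be the Taylor term of degree $k$ of $\theta_e(y)$. It vanishes if $e\in F$ and $k\ge1$. Each $\tilde P_i$ is a linear combination of products $\prod_e\theta_e^{[k_e]}$ over the edges of a path, with $\sum_ek_e=L$.

Take as generators the linear forms $\theta_e^{[1]}$ with $e\in X$, and the at most $LS$ forms $\theta_e^{[k]}$ with $2\le k\le L$. A nonzero product that has none of these as a factor has $k_e=1$ on exactly $L$ edges of its path, all of them in $T$. Call these edges *marked*. We cover such products with further generators $\theta_e^{[1]}\theta_{e'}^{[1]}$.

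*Case (a).* Include all pairs in which $e'$ is owned by an endpoint of $e$. There are at most $2SB$ of them. Suppose that no two marked edges form such a pair. The owner of a marked edge is hidden, so it lies on a second edge of the path, and that edge must be unmarked. In particular, the $L$ owners are distinct. An unmarked edge touches at most two of them. The path thus has at least $L+L/2$ edges, which contradicts $D<3L/2$.

*Case (b).* Include all pairs in $T$ whose owners are equal or joined by an edge. There are at most $SB+SB^2$ of them. A path has at most $D-1\le2L-2$ hidden neurons. Among the owners of its $L$ marked edges, two are therefore equal or consecutive.

*Case (c).* Here $T=\emptyset$, so no further generators are needed.

Thus, all $\tilde P_i$ lie in an ideal with at most $\gamma d^2/2$ linear generators. In the three cases, the number of its other generators is at most
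$$LS+2SB,\qquad LS+SB+SB^2,\qquad LS,$$
respectively. We have $S\le\sigma d^2$, $\sigma\le cd$ and $B\le C_1\beta$. By the assumption of the respective case, this number is at most $c_1d^3$ if $c$ is small in terms of $L$ and $\gamma$. Since $\tilde P_i\to P_i$, this contradicts Lemma 5. Hence there are no thick points for small $\epsilon$, and Step 2 completes the proof. ∎
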